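# On Unconditional Stability of Bregman Proximal Point Subgradient Method

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Bregman divergence

**Definition 1 (Legendre kernel)** [2] A kernel is a proper, lsc, convex function $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ that is essentially smooth and is strictly convex on $C:=\operatorname{int}\operatorname{dom}h$.

By [2, Theorem 26.5], $\nabla h$ is a homeomorphism from $C$ onto $C^*:=\operatorname{int}\operatorname{dom}h^*$, with inverse $\Phi:=\nabla h^*$. We call $h$ *quadratic* if it is a polynomial of degree two on all of $\mathbb R^d$.

**Definition 2 (Bregman divergence)** For a convex function $\varphi$ that is differentiable at $y$, put
$$D_\varphi(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$

**Definition 3 (Relative smoothness)** [3, 4] A convex function $f$, finite on $C$, is $L$-smooth relative to $h$ if $Lh-f$ is convex on $C$. It is $\mu$-strongly convex relative to $h$ if $f-\mu h$ is convex on $C$.

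### 1.2 Problem setup

Our problem is to minimize $f$ under the following standing hypothesis, which asks for no smoothness.

**Assumption 1**

- $h$ is a kernel on $\mathbb R^d$,
- $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, lsc and convex,
- $f$ attains its minimum $f_*$ at some $x_*\in C$.

For $x\in C$ and $\lambda>0$, the function $f+\lambda^{-1}D_h(\cdot,x)$ is then coercive. By the subdifferential sum rule, its minimizer is the unique $y\in C$ with $\nabla h(x)-\nabla h(y)\in\lambda\partial f(y)$.

### 1.3 Method

Xu [1] follows each proximal step by an explicit step along the subgradient that the proximal step has produced. The result is a reflection in the dual space.

> **Algorithm 1: Bregman Proximal Point Subgradient (BPPSG)**
>
> Input: $x_0\in C$ and $\lambda>0$. For $k=0,1,\dots$, compute
> $$y_k=\arg\min_u\ f(u)+\tfrac1\lambda D_h(u,x_k),\qquad x_{k+1}=\Phi\big(2\nabla h(y_k)-\nabla h(x_k)\big).$$

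Write $s_k=\nabla h(x_k)$, $p_k=\nabla h(y_k)$ and $g_k=s_k-p_k\in\lambda\partial f(y_k)$. Then $s_{k+1}=p_k-g_k$, and
$$p_k-p_{k+1}=g_k+g_{k+1}. \tag{1}$$
Conversely, if $\operatorname{dom}h^*=\mathbb R^d$, any solution of (1) with $g_k\in\lambda\partial f(\Phi(p_k))$ is the run that starts at $\Phi(p_0+g_0)$. Only the product $\lambda f$ matters, so **in all proofs we take $\lambda=1$**.

It is proved in [1] that $f(y_N)-f_*\le D_h(x_*,x_0)/(\lambda(2N+1))$ when $f$ is $L$-smooth relative to $h$ and $\lambda L\le1$. But (1) is the trapezoidal rule for the mirror flow, and in Euclidean geometry that rule is stable for every step size. *For which kernels can the restriction on $\lambda$ be dropped?*

**Definition 4 (Unconditional stability)** A kernel $h$ is unconditionally stable if Algorithm 1 is well defined and $f(y_k)\to f_*$ for every $f$ satisfying Assumption 1, every $\lambda>0$ and every $x_0\in C$.

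We answer the question as follows.

- In dimension $d\ge2$, the unconditionally stable kernels are exactly the quadratic ones (Theorem 1).
- Among $C^\infty$ kernels with positive definite Hessian, the answer is the same even if $f$ must be smooth and strongly convex relative to $h$ (Theorem 2).
- Over strongly convex, smooth kernels with condition number at most $\kappa$, in dimension $d\ge3$, the critical value of $\lambda L$ is $(16+o(1))/(\kappa-1)^2$ as $\kappa\downarrow1$ (Theorems 3 and 4). Our convergence range strictly contains that of [1] for every finite $\kappa$.

For quadratic $h$, Algorithm 1 is the relaxed proximal point method with relaxation 2, whose stability follows from a standard inequality [6, Lemma 3.1]. For an indicator function it is then the reflection process of Motzkin and Schoenberg [7]. Bregman reflections also underlie the splitting methods of [8]. For differentiable $f$, the sequence $y_k$ is mirror descent with kernel $h+\lambda f$ and step $2\lambda$. The step-size rule of [3] for that method depends on the symmetry coefficient of $h+\lambda f$, which need not be close to 1 even when $h$ is quadratic.

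On the negative side, Bolte and Pauwels [9] design a special kernel for which the mirror descent iterates do not converge. Here the kernel is prescribed. Wang and Garg [10] show that for $d>1$ a nonzero third derivative of the kernel can reverse the sign of the self-stabilization term in an ODE model of mirror descent. Their computation is pointwise and does not produce an orbit.

## 2 Rigidity through periodic orbits

### 2.1 Orbit formulation

For any $c,u,v,G\in\mathbb R^d$, the following table, extended with period 4, solves (1):
$$\begin{array}{c|cccc}
k&0&1&2&3\\ \hline
p_k&c+u&c+v&c-u&c-v\\
g_k&G-v&-G+u&G+v&-G-u
\end{array} \tag{2}$$
It remains to find a convex $f$ with $g_k\in\partial f(y_k)$, where $y_k=\Phi(p_k)$.

The points $y_k$ do not depend on $G$. If a hyperplane strictly separates $\{y_0,y_2\}$ from $\{y_1,y_3\}$, a large normal vector $G$ takes care of every convexity inequality between an even and an odd index. For quadratic $h$ the two pairs share a midpoint and cannot be separated. The next lemma, a variant of the fundamental theorem of affine geometry, shows that this is the only obstruction to separation.

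**Lemma 1 (Bent segments)** *Let $d\ge2$ and $\operatorname{dom}h^*=\mathbb R^d$. If $\Phi(c)\in[\Phi(c-u),\Phi(c+u)]$ for all $c,u$, then $h$ is quadratic.*

*Proof* By bisection and continuity, $\Phi$ maps every segment $[s,t]$ into $[\Phi(s),\Phi(t)]$. Fix $w\ne0$ and put $\Phi_w=\langle w,\Phi\rangle$. For each $r$, the sets $\{\Phi_w\le r\}$ and $\{\Phi_w>r\}$ are convex. When both are nonempty, the first is therefore a closed half-space. These half-spaces are nested, so they have a common normal $a_w\neq0$. Hence
$$\Phi_w(s)=\varphi_w(\langle a_w,s\rangle)$$
for a continuous function $\varphi_w$ of one variable.

If $w_1,\dots,w_d$ is a basis, then so is $a_{w_1},\dots,a_{w_d}$, because $\Phi$ is injective. Since $d\ge2$, we can choose $w'$ independent of $w$ with $\langle a_w,w'\rangle\ne0$. Then $a_w$ and $a_{w'}$ are independent. As $\Phi$ is a gradient, $\partial_{w'}\Phi_w=\partial_w\Phi_{w'}$ in the sense of distributions, that is,
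$$\langle a_w,w'\rangle\,\varphi_w'(\langle a_w,s\rangle)=\langle a_{w'},w\rangle\,\varphi_{w'}'(\langle a_{w'},s\rangle).$$
Differentiating in a direction orthogonal to $a_{w'}$ but not to $a_w$ gives $\varphi_w''=0$. Thus $\Phi$ is affine, and $h^*$ and $h$ are quadratic. ∎

### 2.2 Nonsmooth objectives

**Theorem 1 (BPPSG rigidity)** *A kernel on $\mathbb R$ is unconditionally stable if and only if $\operatorname{dom}h^*=\mathbb R$. A kernel on $\mathbb R^d$, $d\ge2$, is unconditionally stable if and only if it is quadratic. More precisely, for every $\lambda>0$:*

*(i) If $\operatorname{dom}h^*\ne\mathbb R^d$, then $x_1$ is undefined for some $x_0\in C$ and some $f=\frac2\lambda D_h(\cdot,z)$ with $z\in C$.*

*(ii) If $d\ge2$, $\operatorname{dom}h^*=\mathbb R^d$ and $h$ is not quadratic, there is a maximum $f$ of three affine functions, satisfying Assumption 1, for which Algorithm 1 has an orbit of period 4 with $f(y_k)>f_*$ for all $k$.*

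*Proof* We first prove stability. With $p_*=\nabla h(x_*)$,
$$\|s_k-p_*\|^2-\|s_{k+1}-p_*\|^2=4\langle g_k,p_k-p_*\rangle,\qquad f(y_k)-f_*\le\langle g_k,y_k-x_*\rangle. \tag{3}$$
If $h$ is quadratic, a change of variables reduces it to $\frac12\|\cdot\|^2$. Then $p_k=y_k$, and (3) shows that $\sum_k(f(y_k)-f_*)<\infty$.

Let $d=1$ and $\operatorname{dom}h^*=\mathbb R$. The numbers $p_k-p_*$ and $y_k-x_*$ have the same sign, so $g_k(p_k-p_*)\ge0$. By (3), the sequences $s_k,p_k,g_k$ are bounded and $g_k(p_k-p_*)\to0$. Continuity of $\Phi$ gives $g_k(y_k-x_*)\to0$, and hence $f(y_k)\to f_*$.

(i) Take $s\in C^*$ and a boundary point $b$ of $C^*$. Let $x_0=\Phi(s)$ and $\nabla h(z)=s+\frac34(b-s)$. Then $p_0=(s+2\nabla h(z))/3=(s+b)/2$, so $2p_0-s_0=b\notin C^*$.

(ii) By Lemma 1 there are $c,u$ such that $z=\Phi(c)$ is not on the segment between $a=\Phi(c+u)$ and $b=\Phi(c-u)$. Strict monotonicity of $\Phi$ gives
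$$\langle u,a-z\rangle>0>\langle u,b-z\rangle. \tag{4}$$
So $z$ is not on the line through $a$ and $b$ either. We may therefore choose $G$ with
$$\langle G,a-z\rangle=\langle G,b-z\rangle=\gamma:=2\max\{|\langle u,a-z\rangle|,\,|\langle u,b-z\rangle|\}.$$
Define
$$f(y)=\max\big\{\langle G,y-z\rangle-\tfrac\gamma2,\ \ -\langle G,y-z\rangle+|\langle u,y-z\rangle|\big\}.$$
At $a$ and $b$ the first term equals $\gamma/2$ and the second is at most $-\gamma/2$. At $z$ the first term equals $-\gamma/2$ and the second is $0$. Thus $G\in\partial f(a)\cap\partial f(b)$ and $-G\pm u\in\partial f(z)$. Table (2) with $v=0$ is an orbit, along which $y_k$ runs through $a,z,b,z$.

Averaging the two terms shows that $f\ge-\gamma/4$. By (4), some $w\in[a,b]$ has $\langle u,w-z\rangle=0$, and $f=-\gamma/4$ at $z+(w-z)/4\in C$. So Assumption 1 holds, and $f(y_k)-f_*\ge\gamma/4$ for all $k$. ∎

**Example 1** Take the entropy $h(x)=\sum_{i=1}^2(x^{(i)}\log x^{(i)}-x^{(i)})$, the step $\lambda=\log2$, and
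$$f(a,b)=\max\{6(a+b-2)-\tfrac32,\ -6(a+b-2)+|a-b|\},\qquad f_*=-\tfrac34 .$$
The iterates $x_k$ cycle through $(2^7,2^5)$, $(2^{-5},2^{-7})$, $(2^5,2^7)$, $(2^{-7},2^{-5})$. The points $y_k$ cycle through $(2,\frac12)$, $(1,1)$, $(\frac12,2)$, $(1,1)$.

**Remark 1** In (ii), $G$ is normal to the triangle $\operatorname{conv}\{a,b,z\}$ at $a$ and $b$, and $-G\pm u$ are normal to it at $z$. The same orbit therefore arises for the indicator of this triangle, and $x_k$ never enters it. Euclidean reflections in a plane triangle always enter it after finitely many steps [7]. That property fails for every nonquadratic kernel on $\mathbb R^2$ with $\operatorname{dom}h^*=\mathbb R^2$.

### 2.3 Relatively smooth objectives

The orbit above uses two different subgradients at $z$. For a smooth example we need $v\ne0$ in (2), together with strict convexity inequalities between indices of the same parity. Separation is governed by the third derivative of $h^*$, and strictness by the fourth.

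Suppose that $\psi=h^*$ is $C^\infty$ on $\mathbb R^d$ with positive definite Hessian. At a base point $c$, write
$$H=\nabla^2\psi(c),\quad q(u)=\langle Hu,u\rangle,\quad T(u)=D^3\psi(c)[u,u,u],\quad Q(u)=D^4\psi(c)[u,u,u,u].$$

**Lemma 2 (Two transversal derivatives)** *If $d\ge2$ and $\psi$ is not quadratic, there are $c$ and $u$ such that neither $\nabla T(u)$ nor $\nabla Q(u)$ is a multiple of $Hu$.*

*Proof* Suppose not, and fix $c$. At every $u$, one of the polynomial maps $Hu\wedge\nabla T(u)$ and $Hu\wedge\nabla Q(u)$ vanishes. So one of them vanishes identically, and the corresponding form is constant on the connected ellipsoid $\{q=1\}$. Hence either $T=0$, since $T$ is odd, or $Q$ is a multiple of $q^2$.

The second alternative holds on the open set of base points where $T\ne0$. It also holds in the interior of the complement, where $Q=0$. The union of these sets is dense, so by continuity
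$$Q=\alpha(c)\,q^2\quad\text{for all }c,$$
with $\alpha$ smooth. We show that $\alpha\equiv0$. Subscripts denote directional derivatives in $c$.

Differentiating in $c$ gives
$$D^5\psi[u,u,u,u,w]=\alpha_wq^2+2\alpha q\,D^3\psi[u,u,w]. \tag{5}$$
Set $w=u$ in (5), and differentiate the result with respect to $u$ in a direction $w$ with $\langle Hu,w\rangle=0$. This gives
$$5D^5\psi[u,u,u,u,w]=\alpha_wq^2+6\alpha q\,D^3\psi[u,u,w].$$
Comparison with (5) yields $\alpha_wq+\alpha D^3\psi[u,u,w]=0$ for all such $w$. So the odd form $u\mapsto\alpha T(u)+3\alpha_uq(u)$ is constant on $\{q=1\}$, and hence zero.

On the open set $\{\alpha\ne0\}$ put $\varphi=\alpha^{-3}$. The last identity reads $\varphi T=\varphi_uq$. Differentiating in $c$ along $u$ gives $\varphi Q=\varphi_{uu}q$, that is,
$$\nabla^2\varphi=\alpha^{-2}\,\nabla^2\psi. \tag{6}$$
The third derivatives of $\varphi$ and $\psi$ are symmetric, so (6) implies
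$$(\alpha^{-2})_w\,q(u)=(\alpha^{-2})_u\langle Hu,w\rangle .$$
Given $w$, choose $u\ne0$ with $\langle Hu,w\rangle=0$. We find that $\alpha$, and thus $\varphi$, is locally constant. This contradicts (6).

Therefore $\alpha\equiv0$ and $\psi$ is a polynomial of degree at most three. Being convex on $\mathbb R^d$, it is quadratic, a contradiction. ∎

**Theorem 2 (BPPSG rigidity, smooth case)** *Let $d\ge2$. Let $h$ be a nonquadratic kernel with $\operatorname{dom}h^*=\mathbb R^d$ that is $C^\infty$ with positive definite Hessian on $C$. For every $\lambda>0$ there are $0<\mu\le L<\infty$ and a function $f$ satisfying Assumption 1 such that*

- *$f$ is $C^\infty$ on $C$, and $\mu\nabla^2h\preceq\nabla^2f\preceq L\nabla^2h$ there,*
- *Algorithm 1 has an orbit of period 4 with $f(y_k)>f_*$ for all $k$,*
- *this orbit attracts an open set of starting points.*

Kernels with $\operatorname{dom}h^*\ne\mathbb R^d$ are covered by Theorem 1(i), whose objective is already relatively smooth and relatively strongly convex.

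*Proof* By the inverse function theorem, $\psi=h^*$ is $C^\infty$ with positive definite Hessian. Take $c,u$ from Lemma 2. Put $z=\Phi(c)$ and $B=D_h(\cdot,z)$. Fix a closed ball $K\subset C$ centered at $z$, with radius $\varrho$, and let $3\eta>0$ be the minimum of $B$ on its boundary. By convexity,
$$B(y)\ge3\eta\|y-z\|/\varrho\qquad\text{for }y\notin\operatorname{int}K. \tag{7}$$

*Step 1: the four points.* Let $Y(w)=\Phi(c+w)-\Phi(c-w)$. Taylor expansion gives
$$Y(tu)=2tHu+\tfrac{t^3}{12}\nabla Q(u)+O(t^5),\qquad \Phi(c+tu)+\Phi(c-tu)-2z=\tfrac{t^2}3\nabla T(u)+O(t^4).$$
After replacing $u$ by a small multiple, we may assume that $Y(u)$ and $Hu$ are independent, that $z$ is off the line through $\Phi(c\pm u)$, and that $B(\Phi(c\pm u))<\eta$.

Choose $v$ with $\langle v,Y(u)\rangle<0<\langle v,Hu\rangle$, and then scale it down. Since $Y(v)=2Hv+o(\|v\|)$, the points $y_k=\Phi(p_k)$ of (2) satisfy
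$$\langle v,y_0-y_2\rangle<0<\langle u,y_1-y_3\rangle,\qquad [y_0,y_2]\cap[y_1,y_3]=\emptyset,\qquad B(y_k)<\eta. \tag{8}$$

*Step 2: strict supporting planes.* Let $A$ be an affine function that is positive at $y_0,y_2$ and negative at $y_1,y_3$. Put $G=\nabla A$, $m_+=(y_0+y_2)/2$ and $m_-=(y_1+y_3)/2$. Define
$$\ell_0,\ \ell_2=A\mp\langle v,\cdot-m_+\rangle,\qquad \ell_1,\ \ell_3=-A\pm\langle u,\cdot-m_-\rangle .$$
Then $\nabla\ell_k=g_k$, and we can arrange that
$$\ell_k(y_k)>\ell_j(y_k)\qquad(j\ne k).$$
For $j\equiv k\pmod 2$ this is (8). For the other pairs it holds once $A$ is multiplied by a large constant. This also makes every $g_k$ nonzero.

*Step 3: smoothing.* For $k=0,\dots,3$ let
$$\varphi_k(y)=\ell_k(y)+\mu D_h(y,y_k)+\omega\Big(\sqrt{\omega^2+(1-\mu)\langle\nabla^2h(y_k)(y-y_k),y-y_k\rangle}-\omega\Big).$$
Then $\nabla\varphi_k(y_k)=g_k$ and $\nabla^2\varphi_k(y_k)=\nabla^2h(y_k)$. For small $\mu,\omega>0$ there is $\nu>0$ with $\varphi_k(y_k)>\varphi_j(y_k)+2\nu$ whenever $j\ne k$.

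Add a fifth function $\varphi_4=\beta(B-\eta)$. By (7), outside $\operatorname{int}K$ each of $\varphi_0,\dots,\varphi_3$ is bounded by a constant multiple of $B$, while $B-\eta\ge\frac23B$. So for large $\beta\geq\mu$ we have $\varphi_4>\varphi_k+2\nu$ on $\operatorname{dom}h\setminus\operatorname{int}K$. Since $B(y_k)<\eta$, we also have $\varphi_4(y_k)<\varphi_k(y_k)-2\nu$.

Let $M$ be the usual regularized maximum: the convolution of $\max(t_0,\dots,t_4)$ with a smooth even probability density supported in $[-\nu,\nu]^5$. It is smooth, convex and nondecreasing in each variable. It commutes with adding a common constant, and it equals $t_k$ when $t_k$ exceeds all the other arguments by $2\nu$. Set
$$f=M(\varphi_0,\dots,\varphi_4)\ \text{ on }\operatorname{dom}h,\qquad f=\infty\ \text{ elsewhere}.$$
Then $f=\varphi_k$ near $y_k$, and $f=\varphi_4$ outside $\operatorname{int}K$. Thus $f$ is lsc, convex and smooth on $C$. It attains its minimum in $K$, because $\varphi_4$ increases along rays from $z$.

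The function $f-\mu h=M(\varphi_0-\mu h,\dots,\varphi_4-\mu h)$ is convex. Moreover $\nabla^2f=\beta\nabla^2h$ on $C\setminus K$, so compactness of $K$ provides $L$.

*Step 4: attraction.* Since $\nabla f(y_k)=g_k\ne0$, table (2) is an orbit with $f(y_k)>f_*$. The map $s_k\mapsto s_{k+1}$ is smooth, with derivative
$$2\nabla^2h(y)\big(\nabla^2h(y)+\nabla^2f(y)\big)^{-1}-I$$
at the corresponding proximal point $y$. This derivative vanishes along the orbit, so the orbit is attracting. ∎

## 3 Critical step size through interpolation

We now ask how large $\lambda L$ can be when $h$ is close to a quadratic. For $\kappa>1$, let $\mathcal H_\kappa$ be the class of kernels $h:\mathbb R^d\to\mathbb R$ that, for some $m>0$, are $m$-strongly convex with $\kappa m$-Lipschitz gradient.

Multiplying $h$ and $f$ by a common constant changes neither the iterates nor $L$. In the proofs we therefore normalize so that
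$$h^*=\tfrac12\|\cdot\|^2+r,\qquad r\text{ convex with }\varepsilon\text{-Lipschitz gradient},\qquad\varepsilon:=\kappa-1 .$$

### 3.1 Convergence through an energy

**Theorem 3 (BPPSG convergence with long steps)** *Let $h\in\mathcal H_\kappa$, and let $f$ satisfy Assumption 1 and be $L$-smooth relative to $h$. Suppose that $R:=\sqrt{\lambda L}\ge1$ and*
$$\theta:=\frac{(\kappa-1)(R-1)^2}{4R-1}<1,\qquad\text{equivalently}\qquad R<\frac{\kappa+1+\sqrt{3\kappa+1}}{\kappa-1}.$$
*Then $x_k$ and $y_k$ converge to a common minimizer. With $D=D_h(x_*,x_0)$ and $\Gamma=1+4(\kappa-1)R/(1-\theta)$,*
$$\sum_{k\ge0}\big(f(y_k)-f_*\big)\le\frac{\Gamma D}{2\lambda},\qquad f(y_N)-f_*\le\frac D\lambda\left(\frac\Gamma N+3e^{-(1-\theta)N/(5\lambda L)}\right)\quad(N\ge1).$$

The case $\lambda L<1$ is included by enlarging $L$. For $\kappa\le2$ and $\theta\le\frac12$, the factor $\Gamma$ is bounded by an absolute constant. Steps of order $1/(L(\kappa-1)^2)$ then give a bound of order $D/(\lambda N)$ for the averaged iterate.

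*Proof* Here $L=R^2$. The function $f$ is differentiable, because $f$ and $Lh-f$ are convex and their sum is differentiable. Put $\Delta_k=f(y_k)-f_*$. For fixed $k$ write
$$\sigma=g_k+g_{k+1},\qquad\delta=g_{k+1}-g_k,\qquad e=\nabla r(p_{k+1})-\nabla r(p_k),\qquad S_k=\|\sigma\|^2+\|\delta\|^2/R^2 .$$
By (1), $p_{k+1}=p_k-\sigma$ and $y_k-y_{k+1}=\sigma-e$.

*Step 1: the energy.* We combine two inequalities. The first is Bregman cocoercivity [11]. The function $F=f-\langle g_{k+1},\cdot\rangle$ is minimized at $y_{k+1}$, and relative smoothness gives
$$F(y)\le F(y_k)-\langle\delta,y-y_k\rangle+LD_h(y,y_k).$$
Minimizing the right side over $y$ yields
$$D_f(y_k,y_{k+1})\ge L\,D_{h^*}(p_k+\delta/L,\,p_k)=\frac{\|\delta\|^2}{2L}+L\,\rho(\delta/L), \tag{9}$$
where $\rho(x):=D_r(p_k+x,p_k)$.

The second inequality bounds $\rho(\delta/L)$ from below. The function $\rho$ is convex with $\varepsilon$-Lipschitz gradient, it has minimum $0$, and $\nabla\rho(-\sigma)=e$. Hence $\rho(-\sigma)\ge\|e\|^2/(2\varepsilon)$, and so $\rho^*(e)\le-\langle e,\sigma\rangle-\|e\|^2/(2\varepsilon)$. Since $\rho^*$ is $1/\varepsilon$-strongly convex and $\rho^*(0)=0$, for $t\in[0,1]$ we get
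$$\rho(\delta/L)\ge t\langle e,\delta/L\rangle-\rho^*(te)\ge t\langle e,\delta/L+\sigma\rangle+\frac{t(2-t)}{2\varepsilon}\|e\|^2. \tag{10}$$

Take $t=1/(2R)$, and insert (9) and (10) in the identity
$$2(\Delta_k-\Delta_{k+1})=2D_f(y_k,y_{k+1})+\langle\sigma+\delta,\sigma-e\rangle .$$
Minimizing over $e$, we obtain
$$\begin{aligned}
2(\Delta_k-\Delta_{k+1})&\ge S_k+\langle\sigma,\delta\rangle+(R-1)\langle e,\sigma-\delta/R\rangle+\frac{R-1/4}{\varepsilon}\|e\|^2\\
&\ge S_k+\langle\sigma,\delta\rangle-\theta\|\sigma-\delta/R\|^2\\
&=(1-\theta)S_k+(1+2\theta/R)\langle\sigma,\delta\rangle .
\end{aligned}$$
Now $\langle\sigma,\delta\rangle=\|g_{k+1}\|^2-\|g_k\|^2$. So the energy $E_k=\Delta_k+\frac12(1+2\theta/R)\|g_k\|^2$ satisfies
$$E_k-E_{k+1}\ge\tfrac12(1-\theta)S_k. \tag{11}$$

The definition of $y_0$ gives $\Delta_0+D_h(y_0,x_0)\le D$, and $D_h(y_0,x_0)=D_{h^*}(s_0,p_0)\ge\frac12\|g_0\|^2$. Therefore
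$$\|g_0\|^2\le2D,\qquad E_0\le3D,\qquad\sum_kS_k\le\frac{6D}{1-\theta}. \tag{12}$$
Also $\|g_k\|^2+\|g_{k+1}\|^2\le R^2S_k/2$, so $\sum_k\|g_k\|^2<\infty$.

*Step 2: distance to a minimizer.* Let $D_k=D_h(x_*,x_k)=h^*(s_k)-\langle s_k,x_*\rangle+h(x_*)$. Then
$$D_{k+1}-D_k=M_k-2\langle g_k,y_k-x_*\rangle\le M_k-2\Delta_k, \tag{13}$$
where
$$M_k=h^*(p_k-g_k)-h^*(p_k+g_k)+2\langle g_k,\nabla h^*(p_k)\rangle .$$
The quantity $M_k$ is unchanged when a quadratic is added to $h^*$. So we may replace $h^*$ in it by $\tilde r=r-\frac\varepsilon4\|\cdot\|^2$, whose gradient is $\varepsilon/2$-Lipschitz. In particular $|M_k|\le\frac\varepsilon2\|g_k\|^2$, which is summable.

Consecutive terms nearly cancel. Since $s_{k+2}=s_k-2\sigma$,
$$\begin{aligned}
M_k+M_{k+1}={}&\Big\langle\sigma,\ \nabla\tilde r(p_k)+\nabla\tilde r(p_{k+1})-2\int_0^1\nabla\tilde r(s_k-2t\sigma)\,dt\Big\rangle\\
&+\langle\delta,\nabla\tilde r(p_{k+1})-\nabla\tilde r(p_k)\rangle .
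\end{aligned}$$
The point $s_k-2t\sigma$ differs from $p_k$ by $(\frac12-2t)\sigma-\frac12\delta$, and from $p_{k+1}$ by $(\frac32-2t)\sigma-\frac12\delta$. Both $|\frac12-2t|$ and $|\frac32-2t|$ have integral $\frac58$ over $[0,1]$. Thus
$$|M_k+M_{k+1}|\le\varepsilon\big(\|\sigma\|\|\delta\|+\tfrac58\|\sigma\|^2\big)\le\tfrac98\varepsilon RS_k .$$
By (12),
$$\sum_kM_k=\tfrac12M_0+\tfrac12\sum_k(M_k+M_{k+1})\le\frac{\varepsilon D}2+\frac{27\varepsilon RD}{8(1-\theta)}\le(\Gamma-1)D .$$
Summing (13) gives $\sum_k\Delta_k\le\Gamma D/2$.

By (13), $D_h(x_*,x_k)$ converges for every minimizer $x_*$. So $x_k$ is bounded. Since $g_k\to0$, we have $y_k-x_k\to0$, and every cluster point of $x_k$ is a minimizer. Taking such a point as $x_*$ shows that both sequences converge to it.

*Step 3: the last iterate.* Put $b=3R^2/(2(1-\theta))$ and $\pi=b/(b+1)$. By (11),
$$E_{k+1}\le\Delta_{k+1}+\tfrac32\|g_{k+1}\|^2\le\Delta_{k+1}+b(E_k-E_{k+1}).$$
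That is, $E_{k+1}\le\pi E_k+(1-\pi)\Delta_{k+1}$. Hence $E_k\le\pi^kE_0+c_k$, where $c_k\ge0$ and $\sum_kc_k\le\sum_k\Delta_k$.

The sequence $E_k$ is nonincreasing. Averaging over the integers $k\in[N/2,N]$ gives
$$\Delta_N\le E_N\le3D\pi^{N/2}+\Gamma D/N .$$
Finally $1-\pi\ge2(1-\theta)/(5R^2)$, which yields the stated bound. ∎

### 3.2 Matching orbit through interpolation

By [5], finitely many triples $(x_j,g_j,f_j)$ are points, gradients and values of a convex function with $\ell$-Lipschitz gradient if and only if
$$f_j\ge f_k+\langle g_k,x_j-x_k\rangle+\frac1{2\ell}\|g_j-g_k\|^2\quad\text{for all }j,k. \tag{14}$$
We apply this to both the objective and the kernel, on rotationally symmetric data. Such cycles were used for the heavy-ball method in [12].

**Theorem 4 (Critical step size)** *Let $d\ge3$ and $\kappa>1$. Let $\Lambda(\kappa)$ be the supremum of all $\Lambda$ with the following property: $f(y_k)\to f_*$ whenever $h\in\mathcal H_\kappa$, $f$ satisfies Assumption 1 and is $L$-smooth relative to $h$, and $\lambda L\le\Lambda$. Then*
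$$\frac{\big(\kappa+1+\sqrt{3\kappa+1}\big)^2}{(\kappa-1)^2}\ \le\ \Lambda(\kappa)\ \le\ \frac{4\kappa(3\kappa+1)}{(\kappa-1)^2}.$$
*The two bounds are within a factor of 12 for every $\kappa$, and $(\kappa-1)^2\Lambda(\kappa)\to16$ as $\kappa\downarrow1$.*

*Proof* The lower bound is Theorem 3. For the upper bound it suffices to construct an orbit in $\mathbb R^3=\mathbb C\times\mathbb R$. In further coordinates, take $h$ to be $\frac12\|\cdot\|^2$ and $f$ to be constant.

Let $U(x',x'')=(ix',-x'')$, an isometry of order 4. Consider data $(U^kx,U^kg,0)$, and write $w=x-g/\ell=(w',w'')$ and $g=(g',g'')$. Since $\|U^kg\|$ is constant, (14) reduces to $\langle g,w-U^jw\rangle\ge0$ for $j=1,2,3$. Equivalently,
$$\operatorname{Re}(\overline{g'}w')\ge0,\qquad\operatorname{Re}(\overline{g'}w')+2g''w''\ge|\operatorname{Im}(\overline{g'}w')|. \tag{15}$$

Choose
$$t=\frac{\varepsilon^2}{4(3\kappa+1)},\qquad\xi=\frac{\kappa+1}2-2t>0,\qquad\tau=\sqrt{2t\xi},$$
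and let $p_k,g_k,y_k$ be the images under $U^k$ of
$$p_0=(1,0),\qquad g_0=\Big(-i,\ \frac\tau{2t}\Big),\qquad y_0=(\xi-it,\ \tau).$$
The pairs $(p_k,g_k)$ have the form (2), so they solve (1).

*The objective.* Take $x=y_0$, $g=g_0$ and $\ell=1/t$. Then $w=(\xi,\tau/2)$, so $\overline{g'}w'=i\xi$ and $2g''w''=\tau^2/(2t)=\xi$. Thus (15) holds. There is a convex $f$ with $1/t$-Lipschitz gradient and $\nabla f(y_k)=g_k$.

Averaging $f$ over the powers of $U$ preserves these properties. It also forces $\nabla f(0)=0$, because $U$ fixes no nonzero vector. So $f$ has a minimizer, and $f(y_k)>f_*$ because $g_k\ne0$.

*The kernel.* Take $x=p_0$, $g=y_0-p_0$ and $\ell=\varepsilon$. Then
$$\varepsilon\,\overline{g'}w'=(\xi-1)(\kappa-\xi)-t^2+it\varepsilon,\qquad\varepsilon g''w''=-\tau^2 .$$
Both inequalities in (15) follow from
$$(\xi-1)(\kappa-\xi)-t^2-2\tau^2-t\varepsilon=\frac{\varepsilon^2}4-(3\kappa+1)t+3t^2=3t^2\ge0 .$$
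So there is a convex $r$ with $\varepsilon$-Lipschitz gradient and $\nabla r(p_k)=y_k-p_k$.

Put $h=(\frac12\|\cdot\|^2+r)^*$. Then $h\in\mathcal H_\kappa$ and $\Phi(p_k)=y_k$, so the data form a periodic orbit of Algorithm 1. Since $h$ is $1/\kappa$-strongly convex, $f$ is $L$-smooth relative to $h$ with
$$L=\frac\kappa t=\frac{4\kappa(3\kappa+1)}{(\kappa-1)^2}.$$
The last two assertions follow by comparing the numerators of the bounds. ∎

We have not determined the exact value of $\Lambda(\kappa)$ for fixed $\kappa$, nor the asymptotic constant in dimension two.

## References

1. Z. Xu. On convergence of Bregman proximal point subgradient method. Manuscript.
2. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
3. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42:330–348, 2017.
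4. H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28:333–354, 2018.
5. A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.
6. B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890, 2024.
7. T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.
8. K. Niwa and W. B. Kleijn. Bregman monotone operator splitting. arXiv:1807.04871, 2018.
9. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
10. V. X. Wang and V. Garg. Mirror descent at the edge of stability. arXiv:2611.29043, 2026.
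11. R.-A. Dragomir, M. Even, and H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. In *ICML*, 2021.
12. B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
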